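# THE DIMENSION THRESHOLD FOR ZEROS OF SURJECTIVE QUADRATIC MAPPINGS AND FOR STAR-SHAPED JOINT RANGES

Claude

*Autonomous unpublished manuscript*

Abstract: For $k\ge4$, a surjective quadratic mapping $R^n\to R^k$ has a nontrivial zero if $n>k^2-2k$, and the joint numerical range of $k$ real quadratic forms is star-shaped if $n>k^2-k-2$. Examples are constructed which show that both bounds are optimal up to $O(k)$. For Hermitian forms, the threshold for star-shapedness is $k^2/2+O(k)$. As a consequence, at a 2-regular abnormal point of corank $k\ge 4$ whose kernel has dimension greater than $k^2-2k$, a mapping is open if and only if the point is not isolated in its level set. This bound is also optimal up to $O(k)$.

Keywords: Abnormal Points, Quadratic Mappings, Open Mapping Theorems, Joint Numerical Range

## 1. INTRODUCTION

Let $x_0$ be a feasible point of the problem

$$f(x)\to\min,\qquad F(x)=0, \tag{1}$$

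where $f$ and $F$ are twice continuously differentiable mappings of finite-dimensional spaces. The point is called *abnormal* if $F'(x_0)$ is not onto. Put $X_0=\ker F'(x_0)$, let $k$ be the codimension of $\operatorname{im}F'(x_0)$, and let $\pi$ be a linear mapping onto $R^k$ with kernel $\operatorname{im}F'(x_0)$. To second order, the constraints are described by the quadratic mapping

$$Q:X_0\to R^k,\qquad Q(h)=\pi F''(x_0)[h,h]. \tag{2}$$

Arutyunov, Karamzin and Pereira (2008) give second-order necessary conditions for abnormal minimizers, and ask when the classical condition, with one Lagrange multiplier, remains valid. Their basic example of its failure has the constraints

$$(E1)\qquad x_1x_2=0,\quad x_1^2-x_2^2=0,\qquad x\in R^2 .$$

Two properties of $(E1)$ are responsible for the failure. The origin is the only solution, so it minimizes every objective. Yet the system is solvable for every right-hand side, so no nonzero combination of the two forms is semidefinite.

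For two quadratic equations, these properties can coexist only in the plane. If $n\ge3$, two forms on $R^n$ without a common nontrivial zero have a definite combination (the Finsler–Calabi theorem, see (Calabi, 1964)). Also, any two forms map the unit sphere onto a convex set (Brickman, 1961). For $k=3,5,9$, the Hopf mappings $R^{2k-2}\to R^k$ have both properties of $(E1)$, see for instance (Agrachev and Lerario, 2012). All the examples that we know from the literature have $n\le 2k-2$.

The purpose of this article is to find how many variables such a system of $k$ equations can have. The answer is $k^2-O(k)$. We obtain the same threshold for the part of Brickman's theorem that survives for $k$ forms, namely that the image of the sphere is star-shaped.

The first question also determines the scope of the inverse function theorems used at abnormal points. If $Q$ has a regular zero, then $F$ is open at $x_0$ (Avakov, 1990; Arutyunov and Karamzin, 2011). We show that, at 2-regular points, this sufficient condition is necessary above the threshold, and that the threshold cannot be lowered by more than $O(k)$.

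Surjective quadratic mappings and their zeros are studied in (Agrachev, 1988; Karamzin, 2015; Arutyunov and Zhukovskiy, 2016*a*, 2016*b*). Li and Poon (2011) proved that the joint numerical range of $k$ Hermitian forms is star-shaped when the dimension exceeds a bound of order $k^3$. Thus the existence of finite thresholds is known, and we claim no priority for the quadratic order of the upper bound in the problem of zeros. The main contributions are the examples with $k^2-O(k)$ variables and the resulting sharp asymptotics in both problems.

## 2. THE MAIN RESULT

A mapping $Q:R^n\to R^k$ is *quadratic* if $Q(x)=B(x,x)$ for a symmetric bilinear mapping $B$. A zero $x$ of $Q$ is *nontrivial* if $x\ne0$. A point $x$ is *regular* if $Q'(x)$ is onto. The *joint numerical range* is

$$W(Q)=\{Q(x):|x|=1\}.$$

It is *star-shaped* if it contains a point $v$, called a center, such that $[v,u]\subseteq W(Q)$ for all $u\in W(Q)$. A system of Hermitian forms on $\mathbb C^n$ is regarded as a quadratic mapping on $R^{2n}$.

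**Theorem 2.1** *Let $Q:R^n\to R^k$ be quadratic, with $k\ge2$ and $n>2k-2$.*

*(a) If $n>k^2-2k$ and $Q$ has no nontrivial zero, then there is a vector $v\in Q(R^n)$ with $-v\notin Q(R^n)$. In particular, $Q$ is not surjective.*

*(b) If $n>k^2-k-2$, then $W(Q)$ is star-shaped.*

**Theorem 2.2** *(a) Let $k\ge12$ be divisible by 4, and let $n=(k-8)^2+8$. There is a quadratic mapping $R^n\to R^k$ which has no nontrivial zero and takes every nonzero value at a regular point.*

*(b) Let $m\ge3$. There are $m+4$ quadratic forms on $R^{m^2-m+1}$ whose joint numerical range is not star-shaped. The same is true of some $2m+6$ Hermitian forms on $\mathbb C^{2(m^2-m+1)}$.*

Denote by $N(k)$ the largest $n$ for which some surjective quadratic mapping $R^n\to R^k$ has no nontrivial zero. Denote by $S_R(k)$ the largest $n$ for which some $k$ quadratic forms on $R^n$ have a joint numerical range that is not star-shaped. Define $S_{\mathbb C}(k)$ in the same way for Hermitian forms on $\mathbb C^n$.

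**Corollary 2.3** *For $k\ge14$,*

$$(k-13)^2\le N(k)\le k^2-2k,$$

$$(k-5)^2\le S_R(k)\le k^2-k-2,$$

$$\tfrac12(k-8)^2\le S_{\mathbb C}(k)\le\tfrac12(k^2-k-2).$$

Return to problem (1). The mapping $F$ is *2-regular* at $x_0$ if every nontrivial zero of the mapping (2) is regular. It is *open at* $x_0$ if it maps every neighborhood of $x_0$ onto a neighborhood of $0$.

**Theorem 2.4** *Let $F$ be 2-regular at $x_0$, with corank $k\ge2$, and let*

$$\dim X_0>\max\{2k-2,\ k^2-2k\}.$$

*Then the following are equivalent:*

*(i) $F$ is open at $x_0$;*

*(ii) $x_0$ is not an isolated solution of $F(x)=0$;*

*(iii) the mapping (2) has a regular zero.*

*For every $k\ge14$, there is a 2-regular example of corank $k$, with $\dim X_0\ge(k-13)^2$, in which (i) holds while (ii) and (iii) fail.*

## 3. PROOF OF THEOREM 2.1

Cohomology is taken with coefficients in $Z_2$. Let $P$ be the space of lines through the origin in $R^n$, and let $w$ generate $H^1(P)$. Then $w^j=0$ exactly when $j\ge n$. For $\Gamma\subseteq P$, let $\operatorname{ht}\Gamma$ be the least $j\ge0$ such that $w^j|_\Gamma=0$. This number is monotone under inclusion, and vanishes only for the empty set.

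The first lemma is a standard Lusternik–Schnirelmann argument, compare (Karasev, 2012).

**Lemma 3.1** *Let $Y$ be a sphere or a cube of dimension $r$, and let $g:P\to Y$ be continuous and semialgebraic. Then some fiber $\Gamma$ of $g$ satisfies $\operatorname{ht}\Gamma\ge n/(r+1)$.*

*Proof.* Let $j$ be the largest value of $\operatorname{ht}$ on the fibers. Each fiber is compact and semialgebraic, so it is a deformation retract of an open neighborhood (Bochnak, Coste and Roy, 1998). Since $P$ is compact, every point of $Y$ therefore has an open neighborhood $O$ such that $w^j$ vanishes on $g^{-1}(O)$.

Triangulate $Y$ so finely that each open vertex star of the barycentric subdivision lies in one of these neighborhoods. For $i=0,\dots,r$, let $O_i$ be the union of the stars of the barycenters of the $i$-dimensional simplices. These stars are pairwise disjoint, so $w^j$ vanishes on $g^{-1}(O_i)$. The $r+1$ open sets $g^{-1}(O_i)$ cover $P$. Hence $w^{j(r+1)}=0$, that is, $j(r+1)\ge n$. $\square$

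The next proof starts from the fact that $B$ is nonsingular on a pair of opposite fibers. For quadratic mappings between spheres, this idea is familiar from (Yiu, 1986).

**Lemma 3.2** *Let $k\ge2$ and $n>2k-2$, and suppose that $Q$ has no nontrivial zero. Define $\varphi:P\to S^{k-1}$ by $\varphi([x])=Q(x)/|Q(x)|$. If $-v$ is a value of $\varphi$, then*

$$\operatorname{ht}\varphi^{-1}(v)\le k-2 .$$

*Proof.* Put $\Gamma=\varphi^{-1}(v)$ and suppose that $w^{k-2}|_\Gamma\ne0$. Choose $z$ with $Q(z)=-v$. Let $b(y)$ be the orthogonal projection of $B(y,z)$ onto $v^\perp$.

If $[y]\in\Gamma$, then $y$ and $z$ are linearly independent. Moreover, $b(y)\neq0$. Otherwise we would have

$$Q(y+\tau z)=\bigl(|Q(y)|+2\tau\langle B(y,z),v\rangle-\tau^2\bigr)v,$$

and this vanishes for some real $\tau$.

Let $E$ be the tautological line bundle over $\Gamma$. Write its points as $([y],\tau y)$ with $|y|=1$, and identify $\Gamma$ with the zero section. Let $T=E\cup\{\infty\}$ be the one-point compactification. The formulas

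$$\iota([y],\tau y)=[y+\tau z],\qquad \iota(\infty)=[z]$$

define a continuous mapping $\iota:T\to P$.

The projection of $Q(y+\tau z)$ onto $v^\perp$ equals $2b(\tau y)$. Hence $(\varphi\iota)^{-1}(v)=\Gamma$. Near $\Gamma$, in the chart at $v$ given by central projection, $\varphi\iota$ is a positive function times $b(\tau y)$. By excision, the pullback under $\varphi\iota$ of the generator of $H^{k-1}(S^{k-1},S^{k-1}\setminus v)$ is thus the class

$$c\in H^{k-1}(T,T\setminus\Gamma)=H^{k-1}(E,E\setminus\Gamma)$$

obtained by pulling back the generator of $H^{k-1}(v^\perp,v^\perp\setminus0)$ under $b$.

The mapping $b$ embeds $E$ in the trivial bundle $\Gamma\times v^\perp$. Its complement has rank $k-2$ and total Stiefel–Whitney class $(1+w)^{-1}$. So the mod 2 Euler class of the complement is $w^{k-2}|_\Gamma$. Thom classes are multiplicative (Milnor and Stasheff, 1974), and therefore

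$$c=U_E\cdot w^{k-2}|_\Gamma ,$$

where $U_E$ is the Thom class of $E$. By the Thom isomorphism, $c\ne0$.

The set $T\setminus\Gamma$ contracts to $\infty$, so the image of $c$ in $H^{k-1}(T)$ is nonzero. Consequently, the generator $s$ of $H^{k-1}(S^{k-1})$ satisfies $\varphi^*s\ne0$, which means that $\varphi^*s=w^{k-1}$. From $s^2=0$ we get $w^{2k-2}=0$. This contradicts $n>2k-2$. $\square$

*Proof of Theorem 2.1.* (a) By Lemma 3.1, some fiber of $\varphi$ satisfies $\operatorname{ht}\varphi^{-1}(v)\ge n/k>k-2$. In particular, $v$ is a value of $\varphi$. By Lemma 3.2, $-v$ is not.

(b) Apply Lemma 3.1 to $g([x])=Q(x)/|x|^2$, with values in a large cube in $R^k$. We obtain $v\in W(Q)$ such that $\Gamma=g^{-1}(v)$ satisfies

$$\operatorname{ht}\Gamma\ge n/(k+1)>k-2 .$$

Let $u\in W(Q)$, and suppose that an interior point $p$ of the segment $[v,u]$ is not in $W(Q)$. Then the quadratic mapping $Q(x)-|x|^2p$ has no nontrivial zero. Its normalization equals $(v-p)/|v-p|$ on $\Gamma$, and takes the opposite value on $g^{-1}(u)$. This contradicts Lemma 3.2. Hence $v$ is a center. $\square$

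## 4. PROOF OF THEOREM 2.2

Both constructions use the following notation. For an integer $d\ge3$, let $V=R^{d+1}$, with orthonormal basis $e_0,\dots,e_d$ and coordinates $a_0,\dots,a_d$. Put

$$\sigma(a)=a_1+\dots+a_d,\qquad V_0=\ker\sigma .$$

Thus $\dim V_0=d$ and $e_0\in V_0$. The indices $\alpha,\beta$ run from $1$ to $d$. Fix distinct complex numbers $\omega_1,\dots,\omega_d$ of modulus one. By strict convexity of the disc,

$$\Bigl|\sum_\alpha|x_\alpha|^2\omega_\alpha\Bigr|\le|x|^2, \tag{3}$$

with equality only if $x$ has at most one nonzero coordinate.

The variables will include $d$ blocks $y_\alpha$, each of real dimension about $d$. All the blocks enter the same $d+1$ equations, through the sum of the products of $x_\alpha$ and $y_\alpha$. A bounded number of further equations, based on (3), makes $x$ select one block at a time. We begin with part (b), where this mechanism is simplest.

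### 4.1 Ranges that are not star-shaped

Let $\mathbb F$ be $R$ or $\mathbb C$. Put $\gamma=\dim_R\mathbb F$ and $d=\gamma m$. Identify $V_0$ with $\mathbb F^m$ by a real-linear isomorphism, and let $f_1,\dots,f_m$ be the standard basis of $\mathbb F^m$. Label the indices $\alpha$ by pairs $(j,i)$, with $1\le j\le\gamma$ and $1\le i\le m$. A vector $x\in\mathbb F^d$ then consists of $\gamma$ vectors $x^j\in\mathbb F^m=V_0$.

A real hyperplane in $\mathbb F^m$ contains an $\mathbb F$-hyperplane. So, for $\alpha=(j,i)$, we can choose an $\mathbb F$-subspace $Y_\alpha\subset V_0$ of dimension $m-2$ on which both the coordinate $a_\alpha$ and the coordinate along $f_i$ vanish.

The variables are $y_\alpha\in Y_\alpha$, $x\in\mathbb F^d$ and $z\in\mathbb F^\gamma$, with $|y_\alpha|$ measured in $\mathbb F^m$. Their total dimension over $\mathbb F$ is $\gamma(m^2-m+1)$. Consider the mapping $Q$ with components

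$$(E2)\quad\left\{\begin{aligned}
&Q_0=\sum_\alpha|y_\alpha|^2e_\alpha+\sum_\alpha\bar x_\alpha y_\alpha+\sum_j\bar z_jx^j\in V,\\
&\sum_\alpha|x_\alpha|^2\omega_\alpha\in\mathbb C,\\
&|x^j|^2,\quad |z_j|^2\qquad(j=1,\dots,\gamma).
\end{aligned}\right.$$

For $\mathbb F=\mathbb C$, all its real components are Hermitian forms. Every point $(a,b,\xi,\zeta)$ of $W(Q)$ satisfies

$$\sigma(a)+\sum_j\xi_j+\sum_j\zeta_j=1. \tag{4}$$

Hence the last form can be deleted without affecting star-shapedness. This leaves $d+2+2\gamma$ forms, that is, $m+4$ in the real case and $2m+6$ in the complex case.

Suppose that $v=(a,b,\xi,\zeta)$ is a center of $W(Q)$. For a point $p\in W(Q)$, take unit vectors at which $Q$ equals $(1-\tau)p+\tau v$, and let $\tau\downarrow0$. We use two choices of $p$. For both of them, these vectors satisfy $Q_0=\tau a$.

First let $p$ be the value of $Q$ at the unit vector with $z_j=1$. Then $|z_j|^2\ge1-\tau$, so all the other variables are $O(\sqrt\tau)$. The equation $Q_0=\tau a$ gives $\bar z_jx^j=O(\tau)$. Therefore $\tau\xi_j=|x^j|^2=O(\tau^2)$. It follows that $\xi_j=0$ for every $j$, and then $b=0$ by (3).

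Now let $p$ be the value at the unit vector with $x_\alpha=1$, where $\alpha=(j,i)$. Since $\xi=0$ and $b=0$, we have

$$|x|^2=1-\tau,\qquad \sum_\beta|x_\beta|^2\omega_\beta=(1-\tau)\omega_\alpha .$$

Hence $x_\beta=0$ for $\beta\ne\alpha$, and $y$ and $z$ are $O(\sqrt\tau)$. The equation $Q_0=\tau a$ gives

$$\bar x_\alpha y_\alpha+\bar z_jx_\alpha f_i=O(\tau).$$

The first term has no component along $f_i$, so $z_j=O(\tau)$ and $y_\alpha=O(\tau)$. From $|z_j|^2=\tau\zeta_j$ we obtain $\zeta_j=0$, and thus $z_j=0$. The coordinate of $Q_0$ with index $\alpha$ now equals $|y_\alpha|^2$. So $\tau a_\alpha=O(\tau^2)$, and $a_\alpha=0$.

Since $\alpha$ was arbitrary, the left-hand side of (4) vanishes at $v$. This contradiction proves part (b). $\square$

### 4.2 Surjective mappings without nontrivial zeros

For a quadratic mapping $Q$, let $\mathcal R(Q)$ be the set of its values at regular points. This is an open cone, and it is unchanged by invertible linear substitutions of the variables.

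**Lemma 4.1** *Let $A\subset\mathcal R(Q)$ be compact. There is a closed ball $D$ such that every mapping sufficiently close to $Q$ in $C^1(D)$ takes each value in $A$ at a regular point of $D$.*

*Proof.* Let $v=Q(x)\in A$ with $x$ regular. Restrict $Q$ to a $k$-dimensional affine subspace through $x$ on which $Q'(x)$ is invertible. By the inverse function theorem, all mappings that are $C^1$-close to $Q$ cover a fixed neighborhood of $v$ by regular points near $x$. Finitely many such neighborhoods cover $A$. $\square$

Put $d=k-8$, which is a positive multiple of 4. In this subsection,

$$Y_\alpha=\{a\in V_0:a_\alpha=0\},\qquad\dim Y_\alpha=d-1,$$

with the norm of $V$. Let $\mathbb H=\mathbb C^2$ be the quaternions. Left multiplication on $R^d=\mathbb H^{d/4}$, followed by an isometry onto $V_0$, gives a bilinear mapping

$$J:\mathbb H\times R^d\to V_0,\qquad |J(z,x)|=|z|\,|x|.$$

For $z\ne0$, the mapping $J(z,\cdot)$ is an isomorphism. Let

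$$\psi(z)=(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)\in\mathbb C\times R$$

be the Hopf mapping. It is surjective, all its nonzero points are regular, and $|\psi(z)|=|z|^2$.

The variables are $y_\alpha\in Y_\alpha$, $x\in R^d$, $t=(t_1,t_2)\in\mathbb H$ and $z\in\mathbb H$. Their total dimension is $d^2+8$. Put $M=4d$. For $0<\varepsilon<1$, define

$$\Phi(x,y)=\sum_\alpha\bigl(|y_\alpha|^2+x_\alpha^2-2|x|^2\bigr)e_\alpha+M\sum_\alpha x_\alpha y_\alpha ,$$

$$\Psi(x,t)=\Bigl(t_1^2-\sum_\alpha x_\alpha^2\omega_\alpha,\ \ |t_2|^2-|t_1|^2+(1-\varepsilon)|x|^2\Bigr).$$

For $L,K>0$, let $Q$ have the components

$$(E3)\quad\left\{\begin{aligned}
Q_0&=\Phi(x,y)-L|z|^2\sum_\alpha e_\alpha+KJ(z,x)&&\in V,\\
Q_1&=Kzt&&\in\mathbb H,\\
Q_2&=\Psi(x,t)+\psi(z)&&\in\mathbb C\times R.
\end{aligned}\right.$$

The target has dimension $d+8=k$. With $|y|^2=\sum_\alpha|y_\alpha|^2$, we have

$$\sigma(Q_0)=|y|^2-(2d-1)|x|^2-dL|z|^2. \tag{5}$$

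The constants are chosen in the order $\varepsilon$, $L$, $K$.

*Step 1. For small $\varepsilon$, there is no nontrivial zero with $z=0$.*

This statement does not involve $L$ or $K$. Consider a zero with $z=0$. If $x=0$, then $\Psi=0$ gives $t=0$, and (5) gives $y=0$. Otherwise, normalize so that $|x|=1$. Then

$$\Phi(x,y)=0,\qquad |y|^2=2d-1,\qquad\Bigl|\sum_\alpha x_\alpha^2\omega_\alpha\Bigr|=|t_1|^2\ge1-\varepsilon .$$

Suppose that such zeros exist for arbitrarily small $\varepsilon$. By compactness and (3), the first two equations have a solution in which $x_\alpha=\pm1$ for one index $\alpha$, and the other coordinates of $x$ vanish. The coordinate of $\Phi$ with index $\alpha$ gives $|y_\alpha|=1$. But then

$$4d=|Mx_\alpha y_\alpha|=\Bigl|\sum_\beta(|y_\beta|^2+x_\beta^2-2)e_\beta\Bigr|\le2d-1+2\sqrt d<4d,$$

a contradiction. Fix $\varepsilon$ accordingly.

*Step 2. A first limit mapping.*

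Substitute $z=\zeta/K$ in $(E3)$ and let $K\to\infty$, with $L$ fixed. The limit is

$$Q^\flat=\bigl(\Phi(x,y)+J(\zeta,x),\ \ \zeta t,\ \ \Psi(x,t)\bigr),$$

which does not depend on $L$. We claim that every nonzero vector of the form $(a,p,0)$ belongs to $\mathcal R(Q^\flat)$.

Choose $\alpha$ with $a_\alpha\le\sigma(a)/d$, and let $u_\alpha$ be the corresponding basis vector of $R^d$. Put $\theta=\pm(\sqrt{\omega_\alpha},\sqrt\varepsilon)\in\mathbb H$. For $s>0$, set

$$x=su_\alpha,\qquad t=s\theta,\qquad\zeta=s^{-1}p\,\theta^{-1}. \tag{6}$$

Then $\zeta t=p$ and $\Psi(x,t)=0$. The vector

$$g=J(\zeta,x)=J(p\theta^{-1},u_\alpha)\in V_0$$

does not depend on $s$, and it changes sign with $\theta$.

We can choose this sign so that $b=a-g$ satisfies

$$b\ne0,\qquad b_\alpha\le\sigma(b)/d. \tag{7}$$

Indeed, $\sigma(b)=\sigma(a)$. If $g_\alpha\ne0$, take the sign for which $g_\alpha>0$. The inequality in (7) is then strict, so $b\ne0$. If $g_\alpha=0$, the inequality holds for both signs. In that case $a-g$ and $a+g$ cannot both vanish, because $(a,p)\ne0$.

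It remains to solve $\Phi(su_\alpha,y)=b$, that is,

$$(|y_\alpha|^2-s^2)e_\alpha+\sum_{\beta\ne\alpha}(|y_\beta|^2-2s^2)e_\beta+Msy_\alpha=b. \tag{8}$$

Write

$$b=b_\alpha e_\alpha+\mu\sum_{\beta\ne\alpha}e_\beta+c,\qquad\mu=\frac{\sigma(b)-b_\alpha}{d-1}.$$

Then $c\in Y_\alpha$, and $\mu\ge b_\alpha$ by (7). There are two cases.

Suppose that $c\ne0$ or $b_\alpha<0$. Then there is $s>0$ such that $|c|^2/(Ms)^2-s^2=b_\alpha$. Take $y_\alpha=c/(Ms)$. Since

$$\mu+2s^2\ge b_\alpha+2s^2=|y_\alpha|^2+s^2>0,$$

we can take $y_\beta\neq0$ with $|y_\beta|^2=\mu+2s^2$ for all $\beta\ne\alpha$.

Suppose that $c=0$ and $b_\alpha\ge0$. Then $\mu>0$, since $b\ne0$. Take $y_\alpha\in Y_\alpha$ with $(y_\alpha)_0=0$ and $|y_\alpha|^2=b_\alpha+s^2$. For $\beta\ne\alpha$, take

$$|y_\beta|^2=\mu+2s^2-Ms(y_\alpha)_\beta .$$

These numbers are positive when $s>0$ is small.

In both cases (8) holds with $s>0$, and with $y_\beta\ne0$ for all $\beta\ne\alpha$. Let us check that the resulting point is regular.

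Variations of $y_\beta$, $\beta\ne\alpha$, produce the vectors $e_\beta$ in (8). Put $\eta=(y_\alpha)_0$. The two remaining coordinates of the left-hand side of (8) are $|y_\alpha|^2-s^2$ and $Ms\eta$. Their Jacobian with respect to $(s,\eta)$ equals

$$-2M(s^2+\eta^2)\ne0 .$$

Thus variations of $y$, and of $s$ in (6), give all of $V$, while keeping the last two components of $Q^\flat$ fixed. Variations of $\zeta$ give all of $\mathbb H$ in the second component, since $t\ne0$, and keep the third fixed. Finally, variations of $t$ give all of $\mathbb C\times R$ in the third component, since $t_1\ne0$ and $t_2\neq0$. The derivative is therefore onto, and the claim is proved.

Since $\mathcal R(Q^\flat)$ is open, there is $\rho\in(0,1)$ such that it contains the compact set

$$A^\flat=\{(a,p,q):\ |(a,p,q)|=1,\ |q|\le\rho\}.$$

Fix $L=1/\rho$.

*Step 3. A second limit mapping.*

Substitute $x=\xi/K$ and $t=\tau/K$ in $(E3)$, and let $K\to\infty$. The limit is

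$$Q^\sharp=\Bigl(\sum_\alpha(|y_\alpha|^2-L|z|^2)e_\alpha+J(z,\xi),\ \ z\tau,\ \ \psi(z)\Bigr).$$

We claim that $\mathcal R(Q^\sharp)$ contains the compact set

$$A^\sharp=\{(a,p,q):\ |(a,p,q)|=1,\ |q|\ge\rho\}.$$

Given a point of $A^\sharp$, choose $z$ with $\psi(z)=q$, and put $\tau=z^{-1}p$. We have

$$\sigma(a)+dL|q|\ge d-\sqrt d>0 .$$

Choose $y$ with $|y|^2=\sigma(a)+dL|q|$. Then the vector $a-\sum_\alpha(|y_\alpha|^2-L|z|^2)e_\alpha$ lies in $V_0$, so it equals $J(z,\xi)$ for some $\xi$. This gives a preimage of $(a,p,q)$.

Variations of $\xi$ give $V_0$ in the first component, and scaling $y$ gives a vector outside $V_0$. Neither changes the other components. Variations of $\tau$ give all of the second component, and variations of $z$ give all of the third. So the preimage is regular.

*Step 4. The choice of $K$.*

By Steps 2 and 3 and Lemma 4.1, for all large $K$ the cone $\mathcal R(Q)$ contains $A^\flat\cup A^\sharp$. This union is the whole unit sphere. Hence $Q$ takes every nonzero value at a regular point.

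It remains to exclude zeros with $z\ne0$. Normalize such a zero so that $|z|=1$. The equation $Q_1=0$ gives $t=0$. The equation $Q_2=0$ then gives $|\Psi(x,0)|=1$, and hence

$$\tfrac12\le|x|^2\le(1-\varepsilon)^{-1}.$$

By (5), $|y|$ is bounded independently of $K$. So all the terms of $Q_0$ are bounded independently of $K$, except for $KJ(z,x)$, whose norm is at least $K/\sqrt2$. Thus $Q_0\ne0$ for large $K$. Together with Step 1, this proves part (a). $\square$

## 5. PROOFS OF COROLLARY 2.3 AND THEOREM 2.4

*Proof of Corollary 2.3.* The upper bounds follow from Theorem 2.1.

Every $k\ge14$ can be written as $k_0+j$, where $k_0\ge12$ is divisible by 4 and $j\in\{0,2,3,5\}$. Take the mapping of Theorem 2.2(a) with target $R^{k_0}$. If $j>0$, form its direct product with $(E1)$, with $\psi$, or with both, in separate variables. The result maps onto $R^k$, has no nontrivial zero, and has at least $(k_0-8)^2\ge(k-13)^2$ variables.

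For $S_R(k)$, apply Theorem 2.2(b) with $m=k-4$, and note that $m^2-m+1\ge(k-5)^2$. For $S_{\mathbb C}(k)$, take $m=\lfloor k/2\rfloor-3$, and add a zero form if $k$ is odd. Then

$$2(m^2-m+1)\ge\tfrac12(2m-1)^2\ge\tfrac12(k-8)^2.\qquad\square$$

*Proof of Theorem 2.4.* By the inverse function theorem, there are local $C^2$ coordinates $(u,h)$ centered at $x_0$, with $h\in X_0$, in which

$$F(u,h)=(u,G(u,h)),\qquad G'(0,0)=0,\qquad G(0,h)=\tfrac12Q(h)+o(|h|^2).$$

Assume (iii), and let $h_0$ be a regular zero. As $r\downarrow0$, the mappings $h\mapsto r^{-2}G(r^2u,rh)$ converge to $\frac12Q$ in $C^1$ near $h_0$, uniformly for $|u|\le1$. Fix a small ball around $h_0$ that does not contain $0$. For small $r$, its images under these mappings contain a fixed neighborhood of $0$. This gives (i) and (ii).

Assume (ii). Then $G(0,h_i)=0$ for a sequence of nonzero vectors $h_i\to0$. A limit point of $h_i/|h_i|$ is a nontrivial zero of $Q$, and it is regular by 2-regularity. This gives (iii).

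The implications proved so far are classical and need no condition on the dimension. Now assume that (i) holds and (iii) fails. By 2-regularity, $Q$ has no nontrivial zero. Hence $|G(0,h)|\ge c|h|^2$ in a neighborhood of $0$, for some $c>0$. Let $v\in R^k$. By (i), for small $r$ this neighborhood contains a point $h_r$ with $G(0,h_r)=r^2v$. The vectors $h_r/r$ are bounded, and any limit point $h$ satisfies $\frac12Q(h)=v$. So $Q$ is surjective, contrary to Theorem 2.1(a).

For the last assertion, let $F$ be the surjective quadratic mapping constructed in the proof of Corollary 2.3, and let $x_0=0$. It has no nontrivial zero, so it is 2-regular, and (ii) and (iii) fail. It is surjective and satisfies $|F(x)|\ge c|x|^2$ for some $c>0$, so (i) holds. $\square$

## 6. DISCUSSION

For $k=2$ and $k=3$, Theorem 2.1 is exact. The mappings $(E1)$ and $\psi$ are surjective and have no nontrivial zeros. Their joint numerical ranges are an ellipse and a sphere, without their interiors. Hence

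$$N(2)=S_R(2)=2,\qquad N(3)=S_R(3)=4 .$$

Example $(E3)$ is stable. By Lemma 4.1 and compactness of the unit sphere, all nearby quadratic mappings are also surjective and have no nontrivial zeros. Higher-order terms do not destroy it either. Let $F$ be any $C^2$ mapping whose second-order Taylor polynomial at $0$ is $(E3)$. Then $0$ is an isolated zero of $F$. Lemma 4.1, applied to $r^{-2}F(rx)$, shows that $F(x)=v$ has a solution with $|x|=O(|v|^{1/2})$ for every small $v$.

Convexity of the range of a quadratic mapping is the usual route to a single Lagrange multiplier. This leads to a special case of the question raised by Arutyunov, Karamzin and Pereira (2008).

*Does convexity of $Q(X_0)$ yield the classical second-order condition at an isolated, 2-regular feasible point of problem (1)?*

It does if $k\ge2$ and $\dim X_0>\max\{2k-2,k^2-2k\}$. In that case $Q$ has no nontrivial zero by Theorem 2.4, so $Q(X_0)\ne R^k$ by Theorem 2.1(a). Since $Q(X_0)$ is a convex cone, there is $\mu\ne0$ with $\langle\mu,Q(h)\rangle\ge0$ for all $h\in X_0$. For every objective, $\lambda^0=0$ and $\lambda^1=\pi^*\mu$ then form a Lagrange multiplier for $\lambda^0f+\langle\lambda^1,F\rangle$ whose Hessian is nonnegative on $X_0$.

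In dimension $(k-8)^2+8$, with $k\ge12$ divisible by 4, the answer is negative. Take $(E3)$ as the constraint mapping, with any nonzero linear objective. The range of $Q$ is all of $R^k$, so it is convex. Every multiplier has $\lambda^0=0$, and its Hessian is indefinite because $Q$ is surjective.

The terms of order $k$ in $N(k)$, $S_R(k)$ and $S_{\mathbb C}(k)$ are not determined here.
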